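# H-Index Manipulation with Fused Citations: Sharp Bounds and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Authors can raise their H-index by merging articles in their profile. Van Bevern, Komusiewicz, Niedermeier, Sorge, and Walsh identified the measure by which Google Scholar counted the citations of a merged article (unionCite). They also proposed a stricter one (fusionCite), under which a merged article *cites* as a single article, too. We ask how much protection a switch to the stricter measure would give. We show that it lowers the largest attainable H-index by a factor of at most $3+o(1)$ as that index grows. If at most a fixed number $\omega$ of articles are pairwise mergeable, then the factor is at most $2-1/\omega+o(1)$. Both constants are best possible. We also determine how much the NP-hardness of fusionCite protects. If the compatibility graph has components of constant size, then a randomized algorithm finds a $(1-\varepsilon)$-optimal manipulation in $2^{\tilde O(1/\varepsilon^2)}n^{O(1)}$ time. Under the randomized Exponential Time Hypothesis, the exponent 2 cannot be lowered, even for components of size two and acyclic citations.

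## 1 Introduction

A researcher's H-index is the largest number $h$ such that $h$ of the researcher's articles are cited at least $h$ times each [14]. Google Scholar lets the owner of a profile merge articles, and de Keijzer and Apt [16] showed that this can be used to inflate the index.

The effect of a merge depends on how citations are counted afterwards. Van Bevern et al. [6] compared three measures:

- sumCite adds up the citation counts.
- unionCite counts distinct citing articles. They found Google Scholar to use this measure.
- fusionCite treats each merged article as one article at both ends of a citation.

They regard the last measure as the most natural, and it also looks like a remedy. An author who merges many articles destroys self-citations in doing so. Moreover, optimal manipulation under fusionCite is NP-hard in a case where it takes linear time under the other two measures.

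This suggests a question: *how much would a database gain by replacing unionCite with fusionCite?* For a fixed set of merges, the change can take the H-index from any value to zero. An insincere author, however, would respond by merging differently. We thus compare the optima under the two measures and contribute the following.

1. We determine the asymptotic worst-case ratio of the two optima when only boundedly many articles are pairwise compatible.
2. We determine this ratio over all compatibility graphs. It is a constant. In contrast, the ratio between sumCite and unionCite is unbounded, as one outside article citing $h^2$ pairwise compatible articles shows.
3. For compatibility graphs with small components, we give an approximation scheme for fusionCite. We show that its dependence on the error is essentially optimal, assuming the randomized Exponential Time Hypothesis.

**Related work.** The closest work is that of van Bevern et al. [6], whose model we use. Their hardness result for small components separates H-index $h$ from $h-1$. Later papers treat the undoing of merges [5], the $g$-index and $i10$-index [20], and the CD index under a fusion-like operation [21]. We know of no earlier bound relating the optima under the two measures, and of no approximation result for fusionCite.

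Section 3 is connected to majority colorings of digraphs. Kreutzer et al. [18] conjectured that three colors suffice for each vertex to share its color with at most half of its out-neighbors; see [4] for the current status. With $2/3$ in place of $1/2$, this is a theorem [2, 13, 17]. Our Lemma 1 adapts the weighted potential function used by Knox and Šámal [17]. To obtain limited dependence, we use PageRank weights [7] and stop a local search after constantly many rounds, a device familiar from constant-time algorithms [19].

Our approximation scheme uses the sampling and linear programming method of Arora et al. [3]. Our lower bound uses an uncertainty principle for two orthogonal bases in the spirit of Donoho and Huo [10]. Hadamard matrices were used earlier by Charikar et al. [8] to obtain square-root gaps in discrepancy minimization.

### 1.1 The model

An *instance* consists of a loopless directed *citation graph* $D=(V,A)$, a set $W\subseteq V$ of own articles, and an undirected *compatibility graph* $G$ on $W$. An arc $(u,v)$ means that $u$ cites $v$. We write $n:=|V|$.

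A partition $\mathcal P$ of $W$ *complies* with $G$ if each part is a clique of $G$. Articles outside $W$ are never merged. For $P\subseteq W$, let $N(P)$ be the set of articles that cite some article of $P$. For $P\in\mathcal P$,
$$\operatorname{unionCite}(P):=|N(P)|,$$
$$\operatorname{fusionCite}_{\mathcal P}(P):=|N(P)\setminus W|+|\{Q\in\mathcal P\setminus\{P\}: Q\cap N(P)\neq\emptyset\}|.$$

The H-index of $\mathcal P$ under a measure is the largest $h$ such that at least $h$ parts have measure at least $h$. Let $H_u$ and $H_f$ be the maximum H-index of a complying partition under unionCite and fusionCite, respectively. Clearly, $H_f\le H_u$.

### 1.2 Our results

Table 1 lists the guarantees on $H_f/H_u$. Each is attained asymptotically by an explicit family of instances.

**Table 1.** The worst-case value of $H_f/H_u$ as $H_u\to\infty$.

| Compatibility graph | Citation graph | Worst-case ratio | Theorems |
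|---|---|---|---|
| cliques of size at most $\omega$, for fixed $\omega$ | arbitrary | $\omega/(2\omega-1)$ | 1, 2(i) |
| cliques of size at most 2 | acyclic | $2/3$ | 1, 2(ii) |
| cliques of size at most $\omega$, for fixed $\omega$ | acyclic | tends to $1/2$ as $\omega\to\infty$ | 1, 2(iii) |
| arbitrary | arbitrary | $1/3$ | 3 |

The guarantee in the last row applies in particular when all merges are allowed. Theorems 4 and 5 contain the algorithmic results.

### 1.3 Preliminaries

We write $[t]:=\{1,\dots,t\}$. A *private citer* of an article is a new article outside $W$ that cites only this article. For $P\in\mathcal P$, the definition of fusionCite can be rewritten as
$$\operatorname{fusionCite}_{\mathcal P}(P)=|N(P)\setminus P|-\sum_{Q\in\mathcal P\setminus\{P\}}\max\{0,|Q\cap N(P)|-1\}.\tag{1}$$
In particular, splitting the other parts never lowers the count of $P$.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $s>0$, no bounded-error randomized algorithm solves 3-SAT on $\nu$ variables in $O(2^{s\nu})$ time. By the sparsification lemma [15], it also excludes $2^{o(m)}$ time on formulas with $m$ clauses.

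## 2 Compatibility graphs with small cliques

An author who wants the merges to look plausible will have only few pairwise compatible articles. In this case, a good response to fusionCite is to keep a random selection of the merges that were optimal under unionCite.

**Theorem 1.** *If every clique of $G$ has at most $\omega$ articles and $h:=H_u\ge1$, then*
$$H_f\ \ge\ \frac{\omega}{2\omega-1}\,h-\omega-\sqrt{\omega h\ln(2h)}.$$

*Proof.* Let $\rho:=\omega/(2\omega-1)$, so that $1-\rho+\rho/\omega=\rho$. Take disjoint cliques $P_1,\dots,P_h$ and sets $N_i\subseteq N(P_i)$ of size $h$. Merge each $P_i$ independently with probability $\rho$, and merge nothing else.

Let $Y_i$ be the number of resulting articles, merged or not, that meet $N_i\setminus P_i$. If $P_i$ is merged, then it has at least $Y_i$ citations.

For $j\ne i$, let $n_{ji}:=|N_i\cap P_j|\le\omega$. The clique $P_j$ contributes $n_{ji}$ to $Y_i$ if it is not merged, and $\min\{1,n_{ji}\}\ge n_{ji}/\omega$ otherwise. Its expected contribution is thus at least $\rho n_{ji}$. Each article of $N_i$ outside all the cliques contributes one. Hence, $\mathbb E Y_i\ge\rho(h-\omega)$.

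The contributions are independent, and $\sum_j n_{ji}^2\le\omega h$. By Hoeffding's inequality, $Y_i$ falls more than $\sqrt{\omega h\ln(2h)}$ below its mean with probability at most $(2h)^{-2}$. The same holds for the number of merged cliques, whose mean is $\rho h$. With positive probability, none of these $h+1$ events occurs. ∎

This strategy never merges a proper subset of a clique, although doing so would destroy fewer citations. The next theorem shows that such partial merges do not help in the worst case. It also treats acyclic citation graphs, which are the typical ones in practice.

**Theorem 2.** *In each of the following cases, there are instances with arbitrarily large $H_u$ in which $G$ is a disjoint union of cliques of size $\omega$.*

1. *(i) For every $\omega\ge2$, with $H_f\le\frac{\omega}{2\omega-1}(H_u+\omega)$.*
2. *(ii) For $\omega=2$, with $D$ acyclic and $H_f\le\frac23(H_u+1)$.*
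3. *(iii) For every $\varepsilon>0$ and some $\omega=\omega(\varepsilon)$, with $D$ acyclic and $H_f\le(\frac12+\varepsilon)H_u$.*

*Proof.* (i) Let $\rho:=\omega/(2\omega-1)$, let $t$ be a multiple of $2\omega-1$, and let $h:=\omega t$. Take $\omega$ arrays of articles, each with $t$ rows and $\omega$ columns. The rows are the cliques of $G$. Each article cites all other articles in its column of its array. There are $h$ rows, each with $h-\omega$ citers, so $H_u\ge h-\omega$.

Suppose that $H_f>\rho h$. Then some array contains $g:=\rho t$ parts $Q_1,\dots,Q_g$ with more than $\rho h$ citations each. Let $Y_i$ be the set of columns occupied by $Q_i$. From $(t-1)|Y_i|>\rho h$ we get $|Y_i|>\omega/2$, so these parts lie in distinct rows. By (1),
$$\operatorname{fusionCite}(Q_i)\le(t-1)|Y_i|-\sum_{j\ne i}(|Y_i\cap Y_j|-1)< t|Y_i|-\sum_{j=1}^g(|Y_i\cap Y_j|-1).$$

Let $Z_i:=[\omega]\setminus Y_i$, $z_i:=|Z_i|$, $z:=\sum_i z_i$, and $m_y:=|\{j:y\in Z_j\}|$. We have $|Y_i\cap Y_j|=\omega-z_i-z_j+|Z_i\cap Z_j|$ and $\omega t-g(\omega-1)=\rho h$. Thus, the right-hand side above equals $\rho h+e_i$, where
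$$e_i:=z-(t-g)z_i-\sum_{y\in Z_i}m_y.$$
Every $e_i$ must be positive, which forces $z>0$.

Let $g'$ be the number of indices with $z_i>0$, so that $1\le g'\le\min\{g,z\}$. By the Cauchy–Schwarz inequality, $\sum_y m_y^2\ge z^2/\omega$. Hence,
$$\sum_{i:z_i>0}e_i=g'z-(t-g)z-\sum_y m_y^2\le z\Bigl(g'-t+g-\frac{g'}{\omega}\Bigr)\le z\Bigl(g\Bigl(2-\frac1\omega\Bigr)-t\Bigr)=0,$$
a contradiction.

(ii) Let $h$ be a multiple of four. Take two sequences, each of $h/2$ compatible pairs. For any two pairs in one sequence, both articles of the later pair cite the same article of the earlier pair. Choose the cited articles so that none is cited by more than $h/4$ pairs. Add private citers until every article of $W$ has exactly $h/2$ citers. Then $D$ is acyclic and $H_u\ge h$.

If $g:=H_f>h/2$, then all parts with at least $g$ citations are merged pairs. One sequence contains at least $g/2$ of them, and the earliest of these has at most $h-(g/2-1)$ citations. Thus, $g\le\frac23(h+1)$.

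(iii) A *directed cut* is the set of arcs entering some vertex set. Alon et al. [1] proved that there are acyclic digraphs with $m\to\infty$ arcs whose directed cuts all have at most $(\frac14+o(1))m$ arcs. Fix such a digraph $\Gamma$, with vertex set $\mathbb Z_k$ and $m$ arcs, whose directed cuts have at most $(\frac14+\frac\varepsilon2)m$ arcs.

Let $\Gamma_t$ arise from $\Gamma$ by replacing each vertex with $t$ copies and each arc with all $t^2$ arcs between the corresponding copies. Picking one copy of each vertex at random shows that the directed cuts of $\Gamma_t$ also contain at most a $(\frac14+\frac\varepsilon2)$-fraction of its arcs.

Let $s:=\lceil2/\varepsilon\rceil$. Take $sm$ arrays with rows $(i,\tau)\in\mathbb Z_k\times[t]$ and columns $(z,y)\in\mathbb Z_k\times[ks]$. The rows are the cliques of $G$, so $\omega=k^2s$. Each column $(z,y)$ carries a copy of $\Gamma_t$, in which the article in row $(i,\tau)$ is the $\tau$th copy of vertex $i+z$.

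Every row receives exactly $h:=ksmt$ arcs, all from distinct articles, and there are $h$ rows. Thus, $D$ is acyclic, has $h^2$ arcs, and $H_u=h$.

Suppose that $g:=H_f>h/2$. Take $g$ parts with at least $g$ citations each, and let $M$ be their union. No two of these parts share a row, so each is cited by at most $kt\le h/s$ of the others. Each therefore receives at least $g-h/s$ arcs from outside $M$. It follows that $g(g-h/s)\le(\frac14+\frac\varepsilon2)h^2$. Since $g\le h$, we get $g^2\le(\frac14+\varepsilon)h^2$, and so $g\le(\frac12+\varepsilon)h$. ∎

## 3 Arbitrary compatibility graphs

The proof of Theorem 1 breaks down when a merged article may contain $\Omega(h)$ articles. Most citers of a part may then lie in a few other parts, or in the part itself. The ratio drops, but it stays constant.

**Theorem 3.** *For every $\varepsilon>0$, there is an $h_0$ such that every instance with $H_u\ge h_0$ satisfies $H_f\ge(\frac13-\varepsilon)H_u$. There are instances with arbitrarily large $H_u$ and $H_f\le H_u/3$.*

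The proof keeps about a third of the parts and then releases some of the articles in each. We prepare each step with a lemma.

Consider a loopless digraph with positive arc weights and a coloring of its vertices. Call a vertex *unhappy* if more than $3/4$ of the weight entering it comes from vertices of its own color.

**Lemma 1.** *For all $\varepsilon>0$ and $\Delta\in\mathbb N$, there is a $K=K(\varepsilon,\Delta)\ge1$ with the following property. Every loopless arc-weighted digraph on a finite set $I$ in which each vertex has at most $\Delta$ neighbors has a random coloring $\chi\colon I\to[3]$ such that*

1. *each $\chi(i)$ is uniformly distributed,*
2. *for each $i$, the colors $\chi(i)$ and $\chi(j)$ are independent for all but at most $K$ vertices $j$, and*
3. *the expected number of unhappy vertices is at most $\varepsilon|I|$.*

*Proof.* Let $w_{ji}$ be the weight of the arc $(j,i)$, or zero if there is no such arc. Scale the weights so that $\sum_jw_{ji}\in\{0,1\}$ for each $i$. The vector $\lambda:=\sum_{s\ge0}(\frac45w)^s\mathbf 1$ satisfies
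$$\lambda_i=1+\tfrac45\sum_jw_{ij}\lambda_j\qquad\text{and}\qquad\sum_i\lambda_i\le5|I|.$$

The *potential* of a coloring is the sum of $\lambda_iw_{ji}$ over all monochromatic arcs $(j,i)$. It lies between $0$ and $5|I|$. The *cost* of color $k$ at $i$ is $\sum_{j:\chi(j)=k}(\lambda_iw_{ji}+\lambda_jw_{ij})$. Recoloring $i$ changes the potential by the difference of the two costs.

The three costs at $i$ add up to at most $\lambda_i+\frac54(\lambda_i-1)$, so the cheapest is at most $\frac34\lambda_i-\frac5{12}$. If $i$ is unhappy, then its current color costs more than $\frac34\lambda_i$. A *move* gives an unhappy vertex a cheapest color. Each move lowers the potential by more than $5/12$, so every sequence of moves has length at most $12|I|$.

Partition $I$ into $\Delta+1$ independent sets. A *sweep* visits these sets in order and moves all unhappy vertices of the current set. Each vertex breaks ties uniformly, using its own random source. Start with independent uniform colors and perform $T:=\lceil12(\Delta+1)/\varepsilon\rceil$ sweeps. There is a fixed $\tau\le T$ such that the expected number of moves in sweep $\tau$ is at most $\varepsilon|I|/(\Delta+1)$. Let $\chi$ be the coloring just before this sweep.

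If a vertex is unhappy under $\chi$, then it or one of its neighbors moves in sweep $\tau$. This gives the third property. The first holds since the process is symmetric in the colors. Finally, $\chi(i)$ depends only on the random sources within undirected distance $R:=T(\Delta+1)$ of $i$. The second property thus holds with $K:=(\Delta+1)^{2R}$. ∎

**Lemma 2.** *Consider a loopless digraph with outdegrees at most one and nonnegative vertex weights of total at most $h$. One can delete at most $2\sqrt h$ vertices so that each remaining weak component has weight at most $\sqrt h$. Each of these components is a union of three disjoint, possibly empty, independent sets.*

*Proof.* Each weak component contains at most one cycle, which gives the last claim. At most $\sqrt h$ components are heavier than $\sqrt h$. In each of them, delete a vertex of the cycle if there is one. What remains of them is a forest, whose trees we root.

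While some tree is heavier than $\sqrt h$, delete a deepest vertex whose subtree is heavier than $\sqrt h$. The subtrees of its children are light and are never touched again. Each such deletion thus disposes of weight more than $\sqrt h$, so there are at most $\sqrt h$ of them. ∎

*Proof of Theorem 3.* For the second claim, let $h$ be a multiple of three, and let $G$ consist of $h$ disjoint cliques of size $h$. On each clique, let $D$ consist of $h/3$ disjoint directed triangles. Merging every clique shows $H_u\ge h$. In a directed triangle, at most one vertex outside a given subset cites this subset. Hence, no part ever has more than $h/3$ citations under fusionCite.

For the first claim, let $0<\varepsilon<1/12$, and let $h:=H_u$ be large in terms of $\varepsilon$. We show that $H_f\ge(\frac13-4\varepsilon)h$.

Take disjoint cliques $P_1,\dots,P_h$ with at least $h$ citers each. For each $i$, fix $h$ distinct citers of $P_i$ and one arc from each of them into $P_i$. Call these the *arcs of $i$*. Such an arc is *internal* if its tail lies in $P_i$. For $j\ne i$, let $n_{ji}$ be the number of arcs of $i$ with tail in $P_j$.

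*Step 1: Separating scales.* Define
$$\delta_0:=1,\qquad\Delta_r:=\lceil2/(\varepsilon\delta_r)\rceil,\qquad\delta_{r+1}:=\varepsilon^3\delta_r/K(\varepsilon,\Delta_r).$$
Since $\sum_{i,j}n_{ji}\le h^2$, there is an $r<\lceil\varepsilon^{-2}\rceil$ such that the numbers $n_{ji}$ in the interval $(\delta_{r+1}h,\delta_rh]$ add up to at most $\varepsilon^2h^2$. Call a pair $(j,i)$ *light*, *medium*, or *heavy* if $n_{ji}$ lies below, in, or above this interval, respectively. Use the same word for the arcs counted by $n_{ji}$.

Each index is the second entry of at most $1/\delta_r$ heavy pairs. Thus, at most $\varepsilon h$ indices are the first entry of more than $1/(\varepsilon\delta_r)$ heavy pairs. Moreover, at most $\varepsilon h$ indices have more than $\varepsilon h$ medium arcs. Discard the indices of both kinds, and let $I$ be the set of the remaining ones.

*Step 2: Selecting parts.* The heavy pairs within $I$, weighted by $n_{ji}$, form a digraph in which each vertex has at most $\Delta_r$ neighbors. Color it by Lemma 1.

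Let $\ell_i$ be the number of light arcs of $i$. Let $L_{ik}$ count those whose tail lies in some $P_j$ with $j\in I$ and $\chi(j)=k$. By the first two properties in Lemma 1,
$$\mathbb EL_{ik}\le\ell_i/3\qquad\text{and}\qquad\operatorname{Var}L_{ik}\le h\cdot K(\varepsilon,\Delta_r)\cdot\delta_{r+1}h\le\varepsilon^3h^2.$$
By Chebyshev's inequality, $L_{ik}>\ell_i/3+\varepsilon h$ has probability at most $\varepsilon$.

Hence, there is a coloring in which at most $4\varepsilon h$ indices are unhappy or exceed one of these three bounds. Discard them as well, and let $S$ be a largest color class of the rest. Then $|S|\ge(\frac13-2\varepsilon)h$. With $P_S:=\bigcup_{j\in S}P_j$, every $i\in S$ has the following properties:

- at most $3/4$ of its heavy arcs start in $P_S$;
- at most $\ell_i/3+\varepsilon h$ of its light arcs start in $P_S$;
- it has at most $\varepsilon h$ medium arcs.

*Step 3: Releasing articles.* For $j\in S$, the internal arcs of $j$ form a digraph on $P_j$ with outdegrees at most one. Weight each article of $P_j$ by the number of arcs of $j$ that end in it, and apply Lemma 2. Call the deleted articles *pinned* and the remaining components *pieces*. A piece is connected by arcs that count towards its weight, so it has at most $\sqrt h+1$ articles.

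Independently for each piece, choose one of its three independent sets uniformly at random and *release* it. Let $M_j$ be the set of articles of $P_j$ that are not released. Merge each nonempty $M_j$ with $j\in S$, and merge nothing else.

For $i\in S$, an arc of $i$ *survives* if its head lies in $M_i$ and its tail lies in no $M_j$. The tails of the surviving arcs are distinct unmerged articles. Their number $X_i$ is therefore a lower bound on $\operatorname{fusionCite}(M_i)$. An arc of $i$ survives with probability

- at least $2/3$ if its tail lies outside $P_S$;
- at least $\frac13\cdot\frac23=\frac29$ if its tail is an unpinned article of $P_S\setminus P_i$, by independence;
- $1/3$ if it is internal and its tail is unpinned, since the head is never released together with the tail.

At most $2\sqrt h$ internal arcs and at most $2\sqrt h/\delta_r$ heavy arcs of $i$ have a pinned tail. Up to this loss, the expected fraction of surviving internal arcs is $1/3$, and that of surviving heavy arcs is at least
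$$\tfrac14\cdot\tfrac23+\tfrac34\cdot\tfrac29=\tfrac13.$$
The expected number of surviving light arcs is at least $\frac23(\frac23\ell_i-\varepsilon h)\ge\ell_i/3-\varepsilon h$. We give up the medium arcs. All other arcs of $i$ start outside $P_S$. Altogether, for large $h$,
$$\mathbb EX_i\ge h/3-2\varepsilon h-2\sqrt h\,(1+1/\delta_r)\ge(\tfrac13-3\varepsilon)h.$$

The survival of an arc depends on at most two pieces. Each piece contains an end of at most $2\sqrt h+1$ arcs of $i$. Hence, $\operatorname{Var}X_i\le h(4\sqrt h+2)$. For large $h$, Chebyshev's inequality gives $X_i\ge(\frac13-4\varepsilon)h$ with probability at least $1-\varepsilon$. In some outcome, this holds for at least $|S|-\varepsilon h\ge(\frac13-3\varepsilon)h$ indices $i\in S$. ∎

## 4 Achieving a nearly maximum H-index

We now turn to the second possible protection, computational hardness. Let $c$ be an upper bound on the size of the components of $G$. Computing $H_u$ takes linear time for constant $c$, whereas computing $H_f$ is NP-hard for $c=2$ [6, Theorems 1 and 2]. We show that a manipulator who tolerates a small relative error avoids this hardness.

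**Theorem 4.** *Let every component of $G$ have at most $c$ articles, and let $0<\varepsilon\le1/2$. There is a randomized algorithm that runs in $2^{O(c^4\varepsilon^{-2}\log^2(c/\varepsilon))}\,n^{O(1)}$ time and, with probability at least $1/2$, outputs a complying partition whose H-index under fusionCite is at least $(1-\varepsilon)H_f$.*

*Proof.* It suffices to achieve $(1-4\varepsilon)H_f$ for $\varepsilon\le1/8$. We run the following procedure for every $h\in[n]$ and output the best partition seen. For the analysis, let $h=H_f\ge1$.

Write $b(P):=|N(P)\setminus P|$. A *candidate* is a clique $P$ with $b(P)\ge h$. By (1), every part with at least $h$ citations is a candidate. A component is *relevant* if it contains a candidate.

*Case 1: There are at least $h/\varepsilon^2$ relevant components.* Fix one candidate in each, together with $h$ of its citers outside of it. Choose $h$ of these candidates uniformly at random and merge each of them.

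Given that $P$ is chosen, any other candidate is chosen with probability at most $\varepsilon^2$. By Markov's inequality, more than $\varepsilon h$ of the fixed citers of $P$ lie in chosen candidates with probability at most $\varepsilon$. With probability at least $1/2$, this happens to at most $2\varepsilon h$ chosen candidates. The H-index is then at least $(1-2\varepsilon)h$.

*Case 2: There are fewer than $h/\varepsilon^2$ relevant components.* Then there are at most $2^ch/\varepsilon^2$ candidates. An *option* is a complying partition of one relevant component. Add $h$ dummy components, each with one empty option. The set $\mathcal O$ of all options has size at most $Bh$, where $B:=2c^c/\varepsilon^2$.

A *selection* is a set $O$ of options from distinct components. It defines a partition in which all other articles are singletons. For a candidate $P$, let
$$\ell(P,o):=\sum_{Q\in o}\max\{0,|(Q\cap N(P))\setminus P|-1\}\in[0,c],\qquad f(P,O):=b(P)-\sum_{o\in O}\ell(P,o).$$
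If $P$ is a part of an option in $O$, then it has $f(P,O)$ citations by (1).

Take $h$ parts with at least $h$ citations in an optimal partition. Keep the options of the components containing them, and fill up with dummies. This gives a selection $O^*$ of exactly $h$ options that contain $h$ candidates $P$ with $f(P,O^*)\ge h$.

Let $\theta:=\varepsilon^4/(4c\,2^c)$ and $t:=\lceil3c^2\varepsilon^{-2}\ln(2/\theta)\rceil$. If $h\le t$, then we try all of the at most $(eB)^t$ selections of size $h$. Otherwise, we repeat the following trial $\lceil4B^t\rceil$ times.

1. Draw $o_1,\dots,o_t$ independently and uniformly from $\mathcal O$. For each candidate $P$, let $\hat f(P):=b(P)-\frac ht\sum_s\ell(P,o_s)$. Let $\mathcal Q$ be the set of candidates with $\hat f(P)\ge(1-\varepsilon)h$.

2. Find nonnegative reals $x_o$ for $o\in\mathcal O$ and $z_P$ for $P\in\mathcal Q$ such that the $x_o$ of each component add up to at most one and
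$$\sum_ox_o\le h,\qquad\sum_ox_o\,|o\cap\mathcal Q|\ge(1-\varepsilon)h,\qquad\sum_{P\in\mathcal Q}z_P\le\varepsilon^2h^2,$$
$$b(P)-\sum_ox_o\,\ell(P,o)+z_P\ge(1-2\varepsilon)h\quad\text{for all }P\in\mathcal Q.$$
Abort the trial if this linear program is infeasible.

3. Independently for each component, pick its option $o$ with probability $x_o$, and no option with the remaining probability. Let $O$ be the resulting selection.

With probability at least $B^{-t}$, all of $o_1,\dots,o_t$ lie in $O^*$. Condition on this event, under which they are independent and uniform in $O^*$. Call a candidate $P$ *misjudged* if $|\hat f(P)-f(P,O^*)|>\varepsilon h$. By Hoeffding's inequality, this has probability at most $2e^{-2t\varepsilon^2/c^2}\le\theta$. The expected number of misjudged candidates is thus at most $\varepsilon^2h/(4c)$. With probability at least $3/4$, there are at most $\varepsilon^2h/c$ of them.

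In that event, the linear program is feasible. Let $x$ be the indicator vector of $O^*$, and let $z_P:=ch$ for misjudged $P$ and $z_P:=0$ otherwise.

Now take any feasible solution. The number of members of $\mathcal Q$ in the picked options is a sum of independent terms in $[0,c]$, and so is each sum $\sum_{o\in O}\ell(P,o)$. Since $\sum_ox_o\le h$, each of these sums has variance at most $c^2h$. By Bernstein's inequality and $h>t$, each deviates from its mean by more than $\varepsilon h$ with probability at most $2e^{-\varepsilon^2h/(3c^2)}\le\theta$.

With probability at least $1/2$, therefore, the picked options contain at least $(1-2\varepsilon)h$ members of $\mathcal Q$, and such a deviation occurs for at most $\varepsilon h$ candidates $P$. In addition, at most $\varepsilon h$ candidates have $z_P>\varepsilon h$. This leaves at least $(1-4\varepsilon)h$ parts with $f(P,O)\ge(1-4\varepsilon)h$.

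A trial thus succeeds with probability at least $B^{-t}/4$, and all trials fail with probability at most $1/e$. The running time follows from $t\log B=O(c^4\varepsilon^{-2}\log^2(c/\varepsilon))$. ∎

For constant $c$, the exponent in Theorem 4 is $\varepsilon^{-2}$ up to logarithmic factors. We show that this is the right order by widening the gap in the known hardness result from $1$ to $\Omega(\sqrt h)$, with only a nearly linear increase in size.

**Theorem 5.** *The following hold even if $D$ is acyclic and every component of $G$ has two articles.*

1. *(i) For some constant $\eta>0$, it is NP-hard to distinguish $H_f\ge h$ from $H_f<h-\eta\sqrt h$, where $h$ is part of the input.*
2. *(ii) Under rETH, there is no $\delta>0$ for which an algorithm with the guarantee of Theorem 4 runs in $2^{O(\varepsilon^{-2+\delta})}n^{O(1)}$ time.*

The reduction needs a small explicit family of sign vectors that detects every error vector in many places.

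**Lemma 3.** *Let $q$ be a power of four. In time polynomial in $q$, one can construct a set $\mathcal A$ of $2q$ vectors in $\{-1,1\}^q$ such that, for all $v\in\mathbb R^q$ and all $E\subseteq\mathcal A$ with $|E|\le\sqrt q/2$,*
$$\sum_{a\in\mathcal A\setminus E}\langle a,v\rangle^2\ge q\|v\|^2/2.$$

*Proof.* Take the $4\times4$ Sylvester–Hadamard matrix and the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Each has orthogonal rows, and a row of the first has inner product $\pm2$ with a row of the second. Let $\mathcal A$ consist of the rows of their Kronecker powers of order $q$.

Then $\mathcal A$ is a union of two orthogonal bases, so $\sum_{a\in\mathcal A}\langle a,v\rangle^2=2q\|v\|^2$. The Gram matrix of $E$ has diagonal entries $q$, and its other entries have absolute value at most $\sqrt q$. Its largest eigenvalue is thus at most $q+|E|\sqrt q\le3q/2$. Hence, $\sum_{a\in E}\langle a,v\rangle^2\le\frac32q\|v\|^2$. ∎

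*Proof of Theorem 5.* We use the nearly linear PCP theorem of Dinur [9], combined with the degree reduction of Papadimitriou and Yannakakis [11]. Together, they give constants $\gamma\in(0,1]$ and $d\in\mathbb N$ and a polynomial-time reduction with the following properties.

- It maps a 3-CNF formula with $m$ clauses to a 3-CNF formula $\varphi$ with $M\le m(\log m)^{O(1)}$ clauses, in which each variable occurs in at most $d$ clauses.
- If the input is satisfiable, then so is $\varphi$.
- Otherwise, every assignment violates at least $\gamma M$ clauses of $\varphi$.

*Equations.* Add two new variables $s,s'$ for each clause. There are now $\nu\le5M$ variables. Let $U$ be the set of their $2\nu$ literals. For $x\in\{0,1\}^U$ and $R\subseteq U$, write $x(R):=\sum_{u\in R}x_u$. We impose

- $x(C\cup\{s,s'\})=3$ for each clause $C$ and its two new variables, and
- $x(\{y,\bar y\})=1$ for each variable $y$.

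If $\varphi$ is satisfiable, then this system has a solution, and each solution has $x(U)=\nu$. Otherwise, every $x$ violates at least $\gamma M/d$ equations. Indeed, consider the assignment $y\mapsto x_y$. For each clause that it falsifies, the equation of the clause or of one of its variables is violated.

Each equation shares a literal with at most $5d$ others. We can thus split the system into $g:=5d+1$ groups such that the equations within a group have disjoint supports. Let $q$ be the least power of four with $q\ge6M$. Pad each group to exactly $q$ equations with copies of $x(\emptyset)=0$. Set
$$\kappa:=\gamma/(24dg)\qquad\text{and}\qquad\Delta:=\sqrt{\kappa q}/9.$$
If $\varphi$ is unsatisfiable, then every $x$ violates at least $\kappa q$ equations of some group.

*Tests.* A *test* is a pair $(R,b)$ with $R\subseteq U$ and $b\in\mathbb Z$. Consider a group $x(e_1)=b_1,\dots,x(e_q)=b_q$, a vector $a$ from Lemma 3, and a sign $\sigma\in\{-1,1\}$. Let
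$$R:=\bigcup_{j:a_j=\sigma}e_j\qquad\text{and}\qquad b:=\sum_{j:a_j=\sigma}b_j,$$
and create the two tests $(R,b)$ and $(U\setminus R,\nu-b)$. Do so for every group, vector, and sign. Finally, add $2q$ copies of the test $(U,\nu)$.

There are $T:=(8g+2)q$ tests. Every test $(R,b)$ has $|R|\le2q$ and $|b|\le2q$, and every solution of the system satisfies $x(R)=b$. Let $h:=\nu+T$, so that $50q\le h\le(8g+3)q$.

*The instance.* The set $W$ consists of one compatible pair of articles for each literal and one for each test.

- Each literal pair receives $h$ private citers, split as evenly as possible between its two articles.
- For each test $(R,b)$ and each $u\in R$, both articles of $u$ cite the first article of the test pair. We add private citers until the test pair has $h+b$ citers, split as evenly as possible. This can be done since $2|R|\le4q\le\lfloor(h+b)/2\rfloor$.

The citation graph is acyclic, and no single article has $h-\Delta$ or more citers. Let $x$ indicate which literal pairs are merged. Then a merged literal pair has $h$ citations, and the merged pair of a test $(R,b)$ has $h+b-x(R)$ citations.

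*Correctness.* If $\varphi$ is satisfiable, then merge all test pairs and the $\nu$ literal pairs given by a solution. This yields $h$ parts with $h$ citations each.

Now let $\varphi$ be unsatisfiable, and suppose that some partition has H-index at least $h-\Delta$. Say that a test $(R,b)$ *fails* if $x(R)>b+\Delta$, and let $F$ be the number of failing tests. The pair of a failing test does not count towards the H-index. Hence, $x(U)+T-F\ge h-\Delta$, that is,
$$F\le x(U)-\nu+\Delta.$$
In particular, $F\le\nu+\Delta<2q$, so the copies of $(U,\nu)$ do not fail. It follows that $|x(U)-\nu|\le\Delta$ and $F\le2\Delta$. If neither $(R,b)$ nor $(U\setminus R,\nu-b)$ fails, then we obtain $|x(R)-b|\le2\Delta$.

Take a group with at least $\kappa q$ violated equations, and let $v_j:=x(e_j)-b_j$. Then $\|v\|^2\ge\kappa q$. Let $E$ be the set of vectors $a\in\mathcal A$ for which one of the four tests created for this group and $a$ fails. Then $|E|\le2\Delta\le\sqrt q/2$.

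For $a\notin E$, the product $\langle a,v\rangle$ is the difference of the values $x(R)-b$ for the two signs. Thus, $|\langle a,v\rangle|\le4\Delta$. Lemma 3 gives
$$\kappa q^2/2\le\sum_{a\notin E}\langle a,v\rangle^2\le2q\cdot16\Delta^2=\tfrac{32}{81}\kappa q^2,$$
a contradiction. Hence, $H_f<h-\Delta$. This proves (i) with $\eta:=\frac19\sqrt{\kappa/(8g+3)}$.

For (ii), we may assume that $\delta<1$. Run the supposed algorithm with $\varepsilon:=\eta/\sqrt h$, and accept if its output has H-index at least $h-\eta\sqrt h$. This decides satisfiability with one-sided error. Since $h=O(M)$, it takes $2^{O(M^{1-\delta/2})}M^{O(1)}=2^{o(m)}$ time, contradicting rETH. ∎

## 5 Outlook

Counting citations by fusionCite limits manipulation only by a constant factor. For compatibility graphs with small components, its computational hardness matters only to a manipulator who insists on high precision. A database that wants to rule out large gains therefore has to restrict the merges themselves, or choose a different measure.

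We leave three constants undetermined. First, when all merges are allowed, Theorem 3 guarantees a ratio of $1/3-o(1)$. Our examples rely on incompatible articles, so the true ratio may be larger. Second, for acyclic citation graphs and cliques of unbounded size, our results place the worst-case ratio between $1/3$ and $1/2$. Third, for acyclic citation graphs and fixed $\omega\ge3$, we do not know whether $\omega/(2\omega-1)$ is optimal.

It would also be interesting to compare the two measures for the $g$-index [12], and to find out how far apart $H_u$ and $H_f$ are on real profiles.

## References

[1] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, A. Scott. Maximum directed cuts in acyclic digraphs. *J. Graph Theory* 55, 2007.

[2] M. Anholcer, B. Bosek, J. Grytczuk. Majority choosability of digraphs. arXiv:1608.06912.

[3] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.

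[4] W. Ben-Ameur, A. Maddaloni. Fractional majority coloring of digraphs: bounds and inapproximability. arXiv:2610.11997.

[5] R. van Bevern, C. Komusiewicz, H. Molter, R. Niedermeier, M. Sorge, T. Walsh. h-Index manipulation by undoing merges. arXiv:1604.04827.

[6] R. van Bevern, C. Komusiewicz, R. Niedermeier, M. Sorge, T. Walsh. H-index manipulation by merging articles: Models, theory, and experiments. *Artif. Intell.* 240:19–35, 2016.

[7] S. Brin, L. Page. The anatomy of a large-scale hypertextual web search engine. *Comput. Netw. ISDN Syst.* 30, 1998.

[8] M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[10] D. Donoho, X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inf. Theory* 47, 2001.

[11] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.

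[12] L. Egghe. Theory and practise of the g-index. *Scientometrics* 69, 2006.

[13] A. Girão, T. Kittipassorn, K. Popielarz. Generalised majority colourings of digraphs. arXiv:1701.03780.

[14] J. E. Hirsch. An index to quantify an individual's scientific research output. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[15] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[16] B. de Keijzer, K. R. Apt. The H-index can be easily manipulated. *Bull. EATCS* 110:79–85, 2013.

[17] F. Knox, R. Šámal. Linear bound for majority colourings of digraphs. arXiv:1701.05715.

[18] S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, D. R. Wood. Majority colourings of digraphs. arXiv:1608.03040.

[19] H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

[20] C. Pavlou, E. Elkind. Manipulating citation indices in a social context. *AAMAS*, 2016.

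[21] Y. Yang. How hard is it to impact the impact of your paper? *IJCAI*, 2024. Full version: arXiv:2607.22737.
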